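# A Short Proof of Error Propagation for Fictitious Play in Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who learn a Mean Field Game by fictitious play rarely have exact best responses. For first order monotone games, Elie, Pérolat, Laurière, Geist and Pietquin state two bounds on the exploitability in terms of the accumulated learning errors. We derive both from one inequality, which says that an affine function increasing at the start of a segment increases along all of it. The conclusions are the published ones, with explicit constants. The hypotheses have to be corrected, since we show that both bounds are false under the printed assumption alone. The second bound holds under the Lipschitz estimate that its original proof already uses. The first holds if best responses are also Lipschitz stable, a property that we verify for the standard first order model.

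## 1 Introduction

Fictitious Play (FP) looks for an equilibrium of a Mean Field Game (MFG) by responding repeatedly to the average past behavior of the population. When the responses are learned, each one carries an error, and one wants to know how these errors add up. The main theorem of Elie et al. (2020, Theorem 6) answers with two estimates, recalled below as (E1) and (E2).

Their proof introduces an auxiliary approximate exploitability and expands its increments. It then expands a second time for the true exploitability and appeals to continuity of the best response. We work instead with the regret against the current belief, viewed as an affine function of the flow. Comparing two consecutive regrets along a segment gives an inequality with a free test flow. Testing it on the next learned response gives (E2), and testing it on the next exact response gives (E1). The argument uses no outside result.

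**The theorem cannot be proved exactly as printed.** We add two hypotheses, and Section 5 shows that neither can simply be dropped.

* The original proof of both estimates uses a Lipschitz property, (L) below, which the printed assumption does not imply. We prove (E2) under (L).
* Even under (L), estimate (E1) is false. It becomes true if one index is shifted. It holds unchanged if continuity of the best response is made quantitative, which is condition (Q) below.

## 2 Background

**Notations.** The state and action spaces $\mathcal X,\mathcal A\subset\mathbb R^d$ are compact and convex. We fix a horizon $T$, a discount $\gamma\in(0,1]$ and an atomless initial distribution $\mu_0$. Let $\Gamma$ be the set of trajectories $x\in\mathcal X^{T+1}$ whose actions $a_t=x_{t+1}-x_t$ lie in $\mathcal A$, with the norm $\|x\|=\sum_t|x_t|$.

**Population flows.** As in the proofs of Elie et al., a flow is a law on trajectories. Let $M$ be the convex hull of the flows generated from $\mu_0$ by feedback policies. We write $\mu_t$ for the marginal of $\mu$ at time $t$, and set
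$$
d_1(\mu,\nu)=\sup_{\operatorname{Lip}(f)\le1}\int_\Gamma f\,d(\mu-\nu),\qquad D=\operatorname{diam}(M,d_1)<\infty .
$$

**Rewards.** Against a population flow $\mu$, a trajectory $x$ and a flow $\nu$ earn respectively
$$
J(x,\mu)=\sum_{t=0}^{T-1}\gamma^t\big[\tilde r(x_t,a_t)+\bar r(x_t,\mu_t)\big],\qquad
\mathbb J(\nu,\mu)=\int_\Gamma J(\cdot,\mu)\,d\nu .
$$
A best response to $\mu$ maximizes $\mathbb J(\cdot,\mu)$ over $M$. Its existence is part of the original setting. For continuous rewards, dynamic programming shows that best responses exist and are carried by optimal trajectories.

## 3 Fictitious Play with Learned Responses

At step $n$, the learner returns a flow $\hat\mu^{n+1}\in M$ in place of an exact best response $\mu^{*,n+1}$ to the belief
$$
\bar\mu^n=\frac1n\sum_{k=1}^n\hat\mu^k .
$$
We assume nothing about the learner, so the sequence $(\hat\mu^k)_{k\ge1}$ is arbitrary.

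**Regret and exploitability.** For $n\ge1$, the regret
$$
g_n(\nu)=\mathbb J(\mu^{*,n+1},\bar\mu^n)-\mathbb J(\nu,\bar\mu^n)
$$
is affine and nonnegative on $M$, and vanishes at $\mu^{*,n+1}$. The exploitability, the learning error and the flow error are
$$
e_n=g_n(\bar\mu^n),\qquad \ell_n=g_n(\hat\mu^{n+1}),\qquad \delta_n=d_1(\mu^{*,n+1},\hat\mu^{n+1}).
$$
The two estimates of Elie et al. assert that, for some constants $C_1,C_2$ and all $n\ge1$,
$$
e_n\le\frac{C_1}n+\frac{C_1}n\sum_{i=1}^n\delta_i+\frac1n\sum_{i=1}^n\ell_i,\tag{E1}
$$
$$
e_n\le\ell_n+\frac{C_2}n+\frac{C_2}n\sum_{i=1}^nd_1(\hat\mu^{i+1},\hat\mu^{i+2})+\sum_{i=1}^n\frac{i+1}n\,\ell_i.\tag{E2}
$$

## 4 Error propagation for first order MFG

### 4.1 Assumptions on the game

**Assumption 1** (Elie et al.). The rewards are bounded. The function $\bar r$ is continuous, and $C^1$ in the state. The function $\tilde r$ is twice differentiable in the action, with $C^{-1}I\le D_{aa}\tilde r\le CI$. For distinct probability measures $m,m'$ on $\mathcal X$,
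$$
\int_{\mathcal X}\big[\bar r(\cdot,m)-\bar r(\cdot,m')\big]\,d(m-m')<0.\tag{1}
$$

Since rewards are maximized, the curvature condition is presumably meant for $-\tilde r$. We allow either sign throughout. From Assumption 1, our proof uses only boundedness and the non-strict form of (1).

**Condition (L).** For all $\mu,\mu'\in M$, the function $J(\cdot,\mu)-J(\cdot,\mu')$ is $L\,d_1(\mu,\mu')$-Lipschitz on $\Gamma$.

Elie et al. invoke this inequality in their Appendix B, and it is a hypothesis in Hadikhanloo (2017, Theorem 3.1). By the mean value theorem, it holds when $\nabla_x\bar r(x,\cdot)$ is $L$-Lipschitz for the Wasserstein distance $W_1$, for every $x$. It makes $g_n-g_i$ Lipschitz on $M$ with constant $L\,d_1(\bar\mu^n,\bar\mu^i)$.

**Condition (Q).** There is $\kappa>0$ such that, for all $\mu,\nu\in M$ and every best response $\mu^*$ to $\mu$,
$$
\mathbb J(\mu^*,\mu)-\mathbb J(\nu,\mu)\ge\kappa\,d_1(\nu,\mu^*)^2 .
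$$

### 4.2 Proof of the estimates

**Lemma 1.** *Under Assumption 1 and (L), for all $n\ge1$ and $\nu\in M$,*
$$
(n+1)e_{n+1}\le ne_n+\ell_n+(n+1)\big[g_{n+1}(\nu)-g_n(\nu)\big]+L\,d_1(\bar\mu^n,\hat\mu^{n+1})\,d_1(\nu,\hat\mu^{n+1}).\tag{2}
$$

*Proof.* The function $h=g_{n+1}-g_n$ is affine, and (1), applied at each time, gives $h(\bar\mu^n)\le h(\bar\mu^{n+1})$. The flow $\bar\mu^{n+1}$ lies a fraction $\frac1{n+1}$ of the way from $\bar\mu^n$ to $\hat\mu^{n+1}$. So $h$ is nondecreasing along this whole segment, and
$$
h(\bar\mu^{n+1})\le h(\hat\mu^{n+1})\le h(\nu)+\frac{L}{n+1}\,d_1(\bar\mu^n,\hat\mu^{n+1})\,d_1(\nu,\hat\mu^{n+1}).
$$
The left side equals $e_{n+1}-\frac{ne_n+\ell_n}{n+1}$. ∎

Below, sums over $i<n$ start at $i=1$.

**Theorem 2.** *Under Assumption 1 and (L), estimate (E2) holds with $C_2=\max(e_1,LD)$, and*
$$
e_n\le\frac{e_1}n+\frac{LD}n\sum_{i<n}d_1(\mu^{*,i+2},\hat\mu^{i+1})+\frac1n\sum_{i<n}\ell_i.\tag{3}
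$$
*If (Q) also holds, then (E1) holds with $C_1=\exp(c)\max(e_1,3\beta)$, where $c=L^2/(4\kappa^2)$ and $\beta=(L+2\kappa)D$.*

Since $e_1\le2\sup|J|$, the constants can be chosen independently of the learner.

*Proof of (E2) and (3).* Take $\nu=\hat\mu^{n+2}$ in (2). The bracket is at most $\ell_{n+1}$, so summing gives
$$
ne_n\le e_1+\sum_{i<n}\big[\ell_i+(i+1)\ell_{i+1}+LD\,d_1(\hat\mu^{i+1},\hat\mu^{i+2})\big].
$$
Each $\ell_i$ has total coefficient at most $i+1$, which proves (E2). For $\nu=\mu^{*,n+2}$ the bracket is at most $0$, and summing gives (3).

*Proof of (E1).* Put $u_n=d_1(\bar\mu^n,\mu^{*,n+1})$ and $A_n=ne_n-\sum_{i<n}(\ell_i-\beta\delta_i)$.

The function $\phi=g_n-\kappa\,d_1(\cdot,\mu^{*,n+1})^2$ is concave, and nonnegative by (Q). Since $\phi-g_i$ is $\beta$-Lipschitz and nonnegative at $\mu^{*,i+1}$, we have $\phi(\hat\mu^{i+1})\ge\ell_i-\beta\delta_i$. Concavity gives $n\phi(\bar\mu^n)\ge\sum_{i<n}(\ell_i-\beta\delta_i)$, that is,
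$$
\kappa\,n\,u_n^2\le A_n .
$$

Now take $\nu=\mu^{*,n+2}$ in (2) again, and let $s=d_1(\nu,\mu^{*,n+1})$. By (Q), the bracket is at most $-\kappa s^2$. The product of distances is at most $\min(D,u_n+\delta_n)(s+\delta_n)\le u_ns+2D\delta_n$. Maximizing over $s$, we get
$$
A_{n+1}-A_n\le3\beta\delta_n+Lu_ns-(n+1)\kappa s^2
\le3\beta\delta_n+\frac{L^2u_n^2}{4\kappa(n+1)}
\le3\beta\delta_n+\frac{c\,A_n}{n(n+1)} .
$$
As $A_1=e_1$ and $\prod_{n\ge1}\big(1+\frac c{n(n+1)}\big)\le\exp(c)$, it follows that $A_n\le\exp(c)\big(e_1+3\beta\sum_{i<n}\delta_i\big)$. Finally, $ne_n\le A_n+\sum_{i<n}\ell_i$. ∎

### 4.3 Discussion on the stability of best responses

**What the original argument gives.** The original proof of (E1) meets the term $d_1(\mu^{*,n+2},\mu^{*,n+1})$. It argues by continuity that this term tends to zero, and then replaces it by $C/n$. Continuity does not give that rate. Even if the rate is granted, summation produces $(1+\log n)/n$ in place of $1/n$.

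Estimate (3) and the triangle inequality recover everything that argument yields, without (Q). In particular, $e_n\to0$ as soon as this term, $\ell_n$ and $\delta_n$ tend to zero.

**Meaning of (Q).** For continuous rewards, (Q) is equivalent to Lipschitz stability of the best response: adding a Lipschitz function $f$ to $J(\cdot,\mu)$ moves it by at most $K\operatorname{Lip}(f)$, with a uniform $K$. Appendix A proves this, together with the following sufficient conditions. The second requires no concavity in the state.

**Proposition 3.** *Condition (Q) holds in each of the following cases.*

1. *The return $J(\cdot,\mu)$ is continuous, and strongly concave in $(x_1,\dots,x_T)$ uniformly in $x_0$ and $\mu$.*
2. *We have $\tilde r(x,a)=-|a|^2/2$, the functions $\bar r(\cdot,m)$ are uniformly bounded in $C^2(\mathbb R^d)$, the law $\mu_0$ has a bounded density, and $\mathcal X$ contains every state accessible from its support within $T$ steps.*

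**Choice of distance.** One may also read $d_1$ as the smaller quantity $\sum_tW_1(\mu_t,\nu_t)$. Under the gradient condition stated after (L), the proof of Theorem 2 is unchanged. The counterexamples below also remain valid.

## 5 Illustration by two counterexamples

**Proposition 4.** *For either sign of the curvature of $\tilde r$:*

1. *Assumption 1 and (L) do not imply (E1);*
2. *Assumption 1 does not imply (E2).*

*Both failures occur with $\ell_n=O(4^{-n})$, and even if the constants may depend on the run.*

**Environment.** Let $T=2$ and write states as $(z,w)\in\mathbb C\times\mathbb R=\mathbb R^3$, with a dot for the real inner product. With $\lambda$ the uniform law on $[0,1]$, take
$$
\mathcal X=\{|z|\le2\}\times[0,1],\qquad\mathcal A=\{|z|\le1\}\times\{0\},\qquad\mu_0=\delta_{0}\otimes\lambda ,
$$
where $\delta_0$ is the Dirac mass at the origin. Let $q(a)=\pm|a-(1,0)|^2$, which has a unique maximizer $a^\circ$ on $\mathcal A$. Set
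$$
\tilde r(x,a)=q(a),\qquad
\gamma\,\bar r\big((z,w),m\big)=z\cdot G\Big(\int z'\,dm(z',w')\Big)-q(z,0)+P\big((z,w),m\big),
$$
where $G$ is continuous and $(G(z)-G(z'))\cdot(z-z')\le0$. The term $-q$ cancels the reward of the first action, and the optimal second action is always $a^\circ$.

The $n$-th learned policy plays $(z_n,0)$ and then $a^\circ$. Write $S_n=z_1+\dots+z_n$, and let $m_n=\bar\mu^n_1$. In both examples, $z_{n+1}$ maximizes $z\cdot G(S_n/n)$ on the unit disc, and $m_n$ converges weakly.

The only role of $P$ is to make (1) strict. For any convergent sequence $(m_n)$, Appendix B constructs a strictly monotone $P$, whose gradient is Lipschitz in $m$, with $\|P(\cdot,m_n)\|_\infty=O(4^{-n})$. Assumption 1 then holds, and
$$
\ell_n=O(4^{-n}),\qquad e_n=|G(S_n/n)|-\frac{S_n}n\cdot G(S_n/n)+O(4^{-n}).\tag{4}
$$

**Failure of (E1).** Take $G(z)=\mathrm iz$, so that (L) holds. Let $z_1=1$ and $z_{n+1}=\mathrm iS_n/|S_n|$. The points $S_n$ form the classical spiral of Theodorus:
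$$
|S_n|=\sqrt n,\qquad\arg S_{n+1}-\arg S_n=\arctan(n^{-1/2}).
$$
By Fejér's theorem, a real sequence whose increments $\Delta_n$ decrease to zero with $n\Delta_n\to\infty$ is equidistributed modulo one (Kuipers and Niederreiter 1974, Chapter 1, §2). Hence $(z_n)$ is equidistributed on the circle, and $m_n$ converges.

By (4), $e_n=n^{-1/2}+O(4^{-n})$. Any optimal first action $(z,0)$ against $\bar\mu^n$ satisfies
$$
|z-z_{n+1}|^2\le2(1-z\cdot z_{n+1})=O(\sqrt n\,4^{-n}),
$$
uniformly in $w$. Thus $\sum_n\delta_n<\infty$, and the right side of (E1) is $O(1/n)$.

**Failure of (E2).** Take $G(z)=-\sqrt{(\operatorname{Re}z)_+}$. Let $z_n=1$ when $n=4^j$ for some $j\ge0$, let $z_n=-1$ when $n=4^j+1$, and let $z_n=0$ otherwise.

Then $S_n=1$ at the powers of $4$, where the maximizer is indeed $-1$. At all other steps $S_n=0$, and every point of the disc is a maximizer. Also $m_n\to\mu_0$.

By (4), $e_n\ge n^{-1/2}-O(4^{-n})$ for $n=4^j$. The learned response changes only $O(\log n)$ times up to step $n+2$, so the right side of (E2) is $O(\log n/n)$. ∎

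## 6 Related work

The use of exploitability as a Lyapunov function goes back to Harris (1998) for zero-sum games and to Hofbauer and Sandholm (2009) for monotone population games. Hadikhanloo (2017) applied it to exact discrete FP in monotone anonymous games, and Elie et al. (2020) extended that computation to learned responses. These two papers are the closest to ours. Lemma 1 rests on the same two facts as their proofs, monotonicity and (L). Its affine formulation and free test flow replace their expansions.

Perrin et al. (2020) obtain the rate $O(1/t)$ for exact responses in continuous time, where there is no discretization error to control. Hough (2026, Theorem 13) uses a related one-step expansion for exact Frank–Wolfe iterations. He obtains the rate $O(n^{-1/2})$ on strongly convex sets, which the spiral above attains. Slow convergence of FP in zero-sum games is well documented; see Abernethy, Lazarsfeld and Wibisono (2026).

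Obtaining rates from stability of the best response is also an established idea. See Lavigne and Pfeiffer (2022) for potential MFG and Yu et al. (2024) for non-potential ones. Dianetti et al. (2026) prove $O(1/n)$ exploitability for exact FP in entropy-regularized stopping games, where quadratic growth holds, and they also treat inexact responses.

The link between quadratic growth and stability is classical in optimization (Drusvyatskiy and Lewis 2013). The second case of Proposition 3 adapts an idea from quantitative optimal transport: the gradient of a convex function oscillates little on average against a bounded density (Carlier, Delalande and Mérigot 2024).

## 7 Conclusion and future research

Both error propagation estimates follow from comparing two affine regrets along a segment. Estimate (E2) and the shifted estimate (3) hold under the Lipschitz property used in the original proof. Estimate (E1), with its $1/n$ term and its unit coefficient on the learning errors, holds when best responses are also stable in the sense of (Q).

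We have not settled whether (Q) can be replaced by the weaker bound $d_1(\mu^{*,n+2},\mu^{*,n+1})=O(1/n)$. Under that bound, our argument and the original one both lose a logarithm in the first term of (E1).

## Appendix

Nothing below is used in the proof of Theorem 2.

### A. Stability of the best response

**Equivalence with (Q).** Fix $\mu$ and a best response $\mu^*$, and let $g=\mathbb J(\mu^*,\mu)-\mathbb J(\cdot,\mu)$. Let $\nu^f$ be a best response for the return $J(\cdot,\mu)+f$. Under (Q),
$$
\kappa\,d_1(\nu^f,\mu^*)^2\le g(\nu^f)\le\int f\,d(\nu^f-\mu^*)\le\operatorname{Lip}(f)\,d_1(\nu^f,\mu^*),
$$
which is stability with $K=1/\kappa$. Conversely, stability gives
$$
g(\nu)\ge\int f\,d(\nu-\nu^f)\ge\int f\,d(\nu-\mu^*)-K\operatorname{Lip}(f)^2 .
$$
Taking the supremum over $f$ yields (Q) with $\kappa=1/(4K)$.

**Proof of Proposition 3.** Draw trajectories $x\sim\nu$ and $x^*\sim\mu^*$ with the same initial state $y\sim\mu_0$. Almost surely $x^*$ is optimal, so $\varepsilon=J(x^*,\mu)-J(x,\mu)$ is nonnegative, with mean $g(\nu)$. It suffices to prove $\mathbb E\|x-x^*\|\le C\sqrt{g(\nu)}$. Here $C$ denotes constants independent of $\mu$ and $\nu$.

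In case 1, the trajectories starting from $y$ form a convex set. Hence $\|x-x^*\|\le C\sqrt\varepsilon$, and Jensen's inequality concludes.

In case 2, write the return as $F(y,a)$ for $y\in\mathbb R^d$ and $a\in\mathcal A^T$. Its second derivatives are bounded, and $V=\max_aF(\cdot,a)$ is Lipschitz. With $p_t=\sum_{s=t}^{T-1}\gamma^s\nabla_x\bar r(x_s,\mu_s)$, we have
$$
\nabla_yF=p_0,\qquad\nabla_{a_t}F=p_{t+1}-\gamma^ta_t .
$$
Let $b_t$ be the projection of $\gamma^{-t}p_{t+1}$ on $\mathcal A$. Moving $a_t$ a fraction $\theta$ of the way to $b_t$ gains at least $(\gamma^t\theta-C\theta^2)|b_t-a_t|^2$, and this gain cannot exceed $\varepsilon$. A small fixed $\theta$ gives $|a_t-b_t|\le C\sqrt\varepsilon$, and likewise $a_t^*=b_t^*$ along $x^*$.

The projection is $1$-Lipschitz. Induction on $t$, using $p_{t+1}=p_t-\gamma^t\nabla_x\bar r(x_t,\mu_t)$ and $x_{t+1}=x_t+a_t$, therefore gives
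$$
\|x-x^*\|\le C\big(|p_0-p_0^*|+\sqrt\varepsilon\big).\tag{5}
$$

Let $v$ be a signed coordinate vector and $\eta>0$. Taylor's formula, with the actions held fixed, gives
$$
V(y+\eta v)\ge V(y)-\varepsilon+\eta\,p_0\cdot v-C\eta^2,\qquad
V(y-\eta v)\ge V(y)-\eta\,p_0^*\cdot v-C\eta^2 .
$$
Adding these and using both signs of $v$, we get
$$
\eta\,|(p_0-p_0^*)\cdot v|\le\varepsilon+W(y),\qquad W(y)=V(y+\eta v)+V(y-\eta v)-2V(y)+2C\eta^2 .
$$
The same computation with $x=x^*$ shows that $W\ge0$ on all of $\mathbb R^d$.

On a line parallel to $v$, the integral of the second difference of $V$ over an interval $[\alpha,\alpha']$ equals
$$
\Big(\int_{\alpha'}^{\alpha'+\eta}-\int_\alpha^{\alpha+\eta}\Big)\big[V(\tau)-V(\tau-\eta)\big]\,d\tau\le2\operatorname{Lip}(V)\,\eta^2 .
$$
So the integral of $W$ over a cube containing $\mathcal X$ is at most $C\eta^2$. Since $W\ge0$ and $\mu_0$ has a bounded density, $\mathbb EW(y)\le C\eta^2$. Together with (5), this gives
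$$
\mathbb E\|x-x^*\|\le C\Big(\frac{g(\nu)}\eta+\eta+\sqrt{g(\nu)}\Big).
$$
Let $\eta$ decrease to $\sqrt{g(\nu)}$. ∎

### B. The strictly monotone perturbation

Suppose $m_n\to m_\infty$ weakly. Let $\Phi:\mathcal X\to\ell^2$ list the monomials, the $j$-th being scaled to have $C^1$ norm $2^{-j}$. The map $U(m)=\int\Phi\,d(m-m_\infty)$ is Lipschitz for $W_1$, and it is injective because polynomials are dense in $C(\mathcal X)$. Define
$$
\psi(t)=\inf_{n\ge1}\big[4^{-n}+(t-|U(m_n)|)_+\big],\qquad
P(x,m)=-\psi(|U(m)|)\,\langle\Phi(x),U(m)\rangle .
$$

The function $\psi$ is nonnegative, nondecreasing and $1$-Lipschitz. It is positive for $t>0$ because $U(m_n)\to0$. Thus $P$ is continuous and $C^1$ in $x$, and $\nabla_xP$ is Lipschitz in $m$ uniformly in $x$. Since $\psi(|U(m_n)|)\le4^{-n}$, we have $\|P(\cdot,m_n)\|_\infty=O(4^{-n})$.

Finally, take $m\ne m'$, and denote the corresponding values by $U,U'$ and $\psi,\psi'$. Then
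$$
\int\big[P(\cdot,m)-P(\cdot,m')\big]\,d(m-m')
=-\frac{\psi+\psi'}2\,|U-U'|^2-\frac{\psi-\psi'}2\,\big(|U|^2-|U'|^2\big).
$$
The first term is negative because $U\ne U'$, and the second is nonpositive because $\psi$ is nondecreasing. So $P$ satisfies (1). ∎
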